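# Replica extensions of optimal order for bounded exponential families with intractable normalizing constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liang and Cheon proposed to dispense with perfect sampling, in Bayesian computation for models with intractable normalizing constants, by using finitely many auxiliary MCMC draws. We determine how many auxiliary configurations, or replicas, are needed when this is done through a fixed extended target that sees the replicas only through their sufficient statistics. Consider a $d$-parameter exponential family whose parameter and statistic lie in boxes, and let $\ell_i\ge1$ be the product of their half-widths in coordinate $i$. For fixed $d$ and small $\varepsilon$, the number of replicas necessary and sufficient to reproduce the posterior density with uniform relative error $\varepsilon$, for every base measure, is of order $(\max_i\ell_i+\sqrt{\ell_1\cdots\ell_d})\log(1/\varepsilon)$. Independent replicas on a deterministic ladder of parameter values need at least order $\ell_1\cdots\ell_d$. For the autologistic model on $|D|$ lattice sites with bounded parameters, $O(|D|\log(1/\varepsilon))$ replicas suffice, across the phase transition. The results concern the stationary distribution, not the mixing time.

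## 1. Introduction

The autologistic model [1], the Potts model and many network models are exponential families whose normalizing constants cannot be computed. Such a model has density

$$f(x|\theta)=\frac{e^{\theta\cdot s(x)}}{Z(\theta)},\qquad \theta\in\Theta,\quad s(x)\in S, \tag{1}$$

with respect to a finite base measure $\mu$. Throughout, $\Theta$ and $S$ are boxes in $\mathbb R^d$. For a prior density $\pi$, the posterior is

$$\pi(\theta|x)\propto \pi(\theta)e^{\theta\cdot s(x)}/Z(\theta). \tag{2}$$

A Metropolis–Hastings update for (2) needs an unknown ratio of normalizing constants. Most ways around this fall into three groups; see [2] for a review.

- **Methods with exact draws.** The algorithm of Møller et al. [3] and the exchange algorithm [4] cancel the ratio by means of a perfect sample from the model.
- **Methods with an inner chain.** The double Metropolis–Hastings sampler [5] and noisy MCMC [6] use a finite MCMC run instead. Their bias depends on how well that run mixes.
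- **Methods with adaptation or signs.** Adaptive samplers [7, 8] keep learning from their whole history. Russian roulette [9] uses randomly truncated series and allows negative weights.

Liang and Cheon [10] sought exact invariance without perfect sampling. They insert an estimate of the ratio, computed from finitely many auxiliary MCMC draws, into dynamically weighted importance sampling [11]. Their invariance proof needs the estimate to be unbiased. This holds if the auxiliary chain is in equilibrium, but not in general for a chain started at the data, as in their implementation. If that chain is made lazier and lazier, the mean estimate of $Z(\theta)/Z(\theta^*)$ tends to $e^{(\theta-\theta^*)\cdot s(x)}$, whatever $Z$ may be.

In this paper, we ask how close one can come to their goal with a guarantee that does not depend on an inner chain. We make $K$ auxiliary configurations a permanent part of the state, with a joint density that is known up to one constant. Any MCMC or dynamic weighting method can then be applied, and the question is how accurate the marginal law of $\theta$ can be.

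Let $\ell_i\ge1$ be the product of the half-widths of $\Theta$ and $S$ in coordinate $i$, and put

$$n=\max_i\ell_i+\sqrt{\ell_1\cdots\ell_d}. \tag{3}$$

We show that, for fixed $d$, uniform relative error $\varepsilon$ for all base measures requires, and is achieved by, order $n\log(1/\varepsilon)$ replicas. The lower bound also covers a class of weighted samplers built from invariant moves. In particular, no finite $K$ gives exactness in this class.

The closest earlier construction is that of Murray, Ghahramani and MacKay [4, Section 4]. They observed that, when $\Theta$ is finite, keeping one replica at every parameter value other than the current one cancels all normalizing constants. For continuous $\Theta$ they turned to perfect sampling. Discretizing $\Theta$ takes order $\ell_1\cdots\ell_d$ replicas even for constant error, and we show that no deterministic ladder of parameter values does better. The square root in (3) is the familiar count of distinguishable distributions in a regular model [12]. Our main result is that, when $d\ge2$ and the $\ell_i$ are comparable, one construction attains this count for all models, regular or not.

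Section 2 defines the problem and states the main theorem. Section 3 gives the construction, and Section 4 the lower bounds. Section 5 specializes the results to autologistic models, and Section 6 discusses their scope.

## 2. A theory of replica extensions

Let $\nu$ be the image of $\mu$ under $s$, that is, the density of states. Then $Z(\theta)=Z_\nu(\theta)=\int e^{\theta\cdot s}\nu(ds)$. We treat $\nu$ as an unknown nonzero finite measure on $S$.

**Definition 2.1** A *$K$-replica extension* is a measurable function $H:\Theta\times S^K\to[0,\infty)$ that does not depend on $\nu$. Its extended target is proportional to

$$\pi(\theta)e^{\theta\cdot s(x)}H\big(\theta;s(y_1),\dots,s(y_K)\big)\,d\theta\,\mu(dy_1)\cdots\mu(dy_K). \tag{4}$$

The $\theta$-marginal of (4) is proportional to $\pi(\theta|x)Z_\nu(\theta)G_\nu(\theta)$, where

$$G_\nu(\theta)=\int H(\theta;s_1,\dots,s_K)\,\nu(ds_1)\cdots\nu(ds_K).$$

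**Definition 2.2** The *bias* of $H$ at $\nu$ is

$$\Delta(H,\nu)=\operatorname*{ess\,sup}_{\theta}\log(Z_\nu G_\nu)-\operatorname*{ess\,inf}_{\theta}\log(Z_\nu G_\nu).$$

It is infinite unless $0<G_\nu<\infty$ almost everywhere. Let $K^*(\varepsilon)$ be the least $K$ for which some $H$ satisfies $\Delta(H,\nu)\le\varepsilon$ for all $\nu$.

If the bias is at most $\varepsilon$, the marginal density is within a factor $e^{\pm\varepsilon}$ of the posterior density, for every prior and every data set.

Translating $S$ or $\Theta$ only introduces known factors, which can be absorbed in $H$ and $\nu$. After rescaling and reordering the coordinates, we may therefore assume that

$$\Theta=S=\prod_{i=1}^d[-\rho_i,\rho_i],\qquad \rho_i=\sqrt{\ell_i},\qquad \rho_1\ge\dots\ge\rho_d\ge1 .$$

The letters $c$ and $C$, with or without subscripts, denote positive constants that depend only on $d$.

**Theorem 2.1** *There is $\varepsilon_0>0$, depending only on $d$, such that for all $\ell_1,\dots,\ell_d\ge1$ and $0<\varepsilon\le\varepsilon_0$,*

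$$c\,n\log(1/\varepsilon)\le K^*(\varepsilon)\le C\,n\log(1/\varepsilon).$$

This follows from Theorems 3.1 and 4.1 below. First we explain why importance weights do not escape Definition 2.1.

**Definition 2.3** A *weighted $K$-replica sampler* has state $(u,s_1,\dots,s_K)$, where $u$ contains $\theta$ and any further variables. It is specified by the following data, which do not depend on $\nu$.

1. A family of parameter moves, which leave the replicas unchanged. Each is described by a nonnegative kernel $Q(u,du'|s_1,\dots,s_K)$, the expected weight sent to $du'$ per unit of weight at $u$.
2. Positive functions $k_1,\dots,k_K$ of the state. Replica $j$ is updated by any MCMC kernel for the conditional law proportional to $k_j(u,s_1,\dots,s_K)\,\nu(ds_j)$.

The sampler is *valid* if, for each finitely supported $\nu$, exactly one probability measure $\Pi_\nu$ has these $K$ conditional laws and is mapped to a positive multiple of itself by every parameter move.

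Thus every move preserves correct weighting for $\Pi_\nu$, in the sense of [10, 11], whichever auxiliary chains are used.

**Proposition 2.1** *Let $F\subset S$ be finite and $\pi>0$. Suppose that the $\theta$-marginals of a valid sampler have densities. Then there is one $H$ such that, for every $\nu$ with support $F$, the $\theta$-marginal of $\Pi_\nu$ is that of (4).*

**Proof:** Let $\nu_0$ be counting measure on $F$. Multiply $\Pi_{\nu_0}$ by $\prod_j\nu(\{s_j\})$ and normalize. The result has the conditional laws required for $\nu$. Each parameter move still maps it to a multiple of itself, because these moves do not change the $s_j$. By uniqueness it equals $\Pi_\nu$. Now take $H$ to be the density of $(\theta,s_1,\dots,s_K)$ under $\Pi_{\nu_0}$, divided by $\pi(\theta)e^{\theta\cdot s(x)}$. □

## 3. An entropy-based replica extension

Call a function of $\nu$ a *positive form of degree $k$* if it equals $\int h\,d\nu^k$ for some continuous $h\ge0$ on $S^k$. Sums of positive forms of equal degree, and products of positive forms, are positive forms. For forms of equal degree, write $A\preceq B$ if $B-A$ is a positive form. We look for one positive form of small degree that is approximately divisible by all the linear forms $Z(\theta)$.

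### 3.1. The construction

Put

$$V=\mathbb Z^d\cap2\Theta,\qquad W=5\Theta,\qquad \Gamma=\frac{n}{\rho_1\cdots\rho_d}\ge1 .$$

Let $m_0\ge1$ be a large constant depending only on $d$, to be fixed in Section 3.2. Set

$$k=\lceil m_0\Gamma|W|\rceil,\qquad m=\frac{k+|V|}{|W|},$$

where $|W|$ is the volume of $W$ and $|V|$ the cardinality of $V$. Then $m\ge m_0\Gamma$, and $k\le Cn$ once $m_0$ is fixed.

**Step 1 (Gaussian windows).** Define

$$b_v=\int e^{-|v-s|^2/2}\nu(ds)\quad(v\in V),\qquad L_\theta=\sum_{v\in V}e^{\theta\cdot v}b_v .$$

Completing the square shows that $L_\theta$ has kernel $e^{\theta\cdot s+|\theta|^2/2}\sum_{v\in V}e^{-|v-s-\theta|^2/2}$. Since $s+\theta\in2\Theta$, the last sum lies between $e^{-d/2}$ and $4^d$. Hence

$$cL_\theta\preceq \tilde Z(\theta)\preceq L_\theta,\qquad\text{where }\ \tilde Z(\theta)=e^{(|\theta|^2-d)/2}Z(\theta). \tag{5}$$

**Step 2 (Entropy).** For $\beta\in\mathbb R^V$ and $t,w\in\mathbb R^d$, let

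$$\Lambda_\beta(t)=\frac{|t|^2}2+\log\sum_{v\in V}e^{\beta_v+t\cdot v},\qquad \varphi_\beta(w)=\min_t\{\Lambda_\beta(t)-t\cdot w\}.$$

For $N\in\mathbb Z_{\ge0}^V$ with total $|N|=k$, let

$$\Psi(N)=\max_{\beta}\Big\{\sum_v(N_v+1)\beta_v-m\int_W\varphi_\beta(w)\,dw\Big\}. \tag{6}$$

The maximum is attained. Indeed, since $m|W|=k+|V|$, adding a constant to $\beta$ does not change the objective, so we may take $\max_v\beta_v=0$. The integral is then bounded below, because $\varphi_\beta(w)\ge\beta_v-|w-v|^2/2$ for every $v$. The sum is at most $\min_v\beta_v$. So the maximization can be restricted to a compact set.

**Step 3 (Approximate division).** Write $b^N=\prod_vb_v^{N_v}$, and let $e_v$ be the unit vectors of $\mathbb R^V$. Define

$$P=\sum_{|N|=k}e^{-\Psi(N)}b^N,\qquad Q_\theta=\sum_{|M|=k-1}\frac{b^M}{\sum_{v}e^{\theta\cdot v+\Psi(M+e_v)}} . \tag{7}$$

**Step 4 (Geometric correction).** For an integer $r\ge1$, put

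$$R_\theta=P-\tilde Z(\theta)Q_\theta,\qquad G(\theta)=e^{(|\theta|^2-d)/2}\,Q_\theta\sum_{j=0}^{r-1}P^{r-1-j}R_\theta^{\,j}. \tag{8}$$

**Remark 1.** Step 1 uses the windows of umbrella sampling [13]. Step 4 is a homogeneous version of the geometric series for a reciprocal used in [9]. The function (6) is an entropic variant of the barycentric transport cost [14], and its first-order condition resembles the balancing condition of toric Kähler geometry [15]. No results from these works are needed.

The main work lies in the following lemma, which is proved in Section 3.2.

**Lemma 3.1** *If $m_0$ is large enough, then for every $\theta\in\Theta$ and every $N$, the coefficient of $b^N$ in $L_\theta Q_\theta$ lies between $c_0e^{-\Psi(N)}$ and $e^{-\Psi(N)}$.*

**Theorem 3.1** *For $0<\varepsilon\le1$, there is a continuous, strictly positive $K$-replica extension $H$ with $K\le Cn\log(2/\varepsilon)$ and $\Delta(H,\nu)\le\varepsilon$ for all $\nu$.*

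**Proof:** Lemma 3.1 and (5) give $c_1P\preceq\tilde Z(\theta)Q_\theta\preceq P$, with $0<c_1<1$. So $R_\theta$ is a positive form of degree $k$ whose value is at most $(1-c_1)P$.

Hence $G(\theta)$ is a positive form of degree $K=rk-1$. Its kernel $H$ is jointly continuous, and the term $j=0$ makes it strictly positive. The sum in (8) telescopes:

$$Z(\theta)G(\theta)=P^r-R_\theta^{\,r}\in\big[(1-(1-c_1)^r)P^r,\ P^r\big].$$

Since $P$ does not depend on $\theta$, the choice $r=\lceil c_1^{-1}\log(2/\varepsilon)\rceil$ gives $\Delta(H,\nu)\le-\log(1-\varepsilon/2)\le\varepsilon$. □

**Remark 2.** The values $\Psi(N)$ come from concave maximization problems in $|V|=O(n)$ variables that do not involve the model. They need not be computed accurately. If $\Psi$ is replaced by any function within $1$ of it, and $Q_\theta$ is divided by $e^2$, then Lemma 3.1 still holds with a smaller $c_0$.

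### 3.2. Coefficient analysis

Fix $N$ and $\theta$, and let $\beta$ attain the maximum in (6). Until $m_0$ is chosen, the constants below do not depend on it.

Let $\gamma$ be the standard normal density on $\mathbb R^d$. The function $\Lambda_\beta$ is the log-Laplace transform, in $z$, of the measure with density $e^{\beta_v}\gamma(z-v)$ on $V\times\mathbb R^d$. It is smooth and strongly convex. So $\varphi_\beta(w)$ is smooth in $(\beta,w)$, and the minimizing $t$ is $-\nabla\varphi_\beta(w)$. Tilting by this $t$ gives the probability density

$$q_{\beta,w}(v,z)=e^{\beta_v}\gamma(z-v)\exp\{-\varphi_\beta(w)-\nabla\varphi_\beta(w)\cdot(z-w)\}. \tag{9}$$

Under (9), $z$ has mean $w$, and given $v$ it is normal with mean $v-\nabla\varphi_\beta(w)$ and identity covariance. The marginal probability of $v$ is $\partial\varphi_\beta(w)/\partial\beta_v$. The first-order condition in (6) is therefore

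$$N_v+1=m\int_W\!\int q_{\beta,w}(v,z)\,dz\,dw. \tag{10}$$

For $g\in\mathbb R^V$, put

$$h=\varphi_{\beta+g}-\varphi_\beta,\qquad B(g)=m\int_Wh-\sum_v(N_v+1)g_v .$$

The log-likelihood ratio of $q_{\beta+g,w}$ to $q_{\beta,w}$ is

$$Y(v,z,w)=g_v-h(w)-\nabla h(w)\cdot(z-w).$$

Integrating $Y$ against $q_{\beta,w}$ and using (10), we find that $B(g)=m\int_W\mathrm{KL}(q_{\beta,w}\|q_{\beta+g,w})\,dw$. With $\chi(y)=e^y-1-y\ge0$, it follows that

$$B(g)=m\int_W\sum_v\int q_{\beta,w}(v,z)\,\chi(Y)\,dz\,dw,\qquad B(g)\ge\frac m2\int_W|\nabla h|^2 . \tag{11}$$

The identity holds because $e^Y$ has mean one. The inequality keeps only the divergence between the conditional normal laws.

Next, (6) gives $\Psi(N-e_a+e_v)-\Psi(N)=\beta_v-\beta_a+X(a,v)$ whenever $N_a\ge1$, where

$$X(a,v)=\sup_g\{g_v-g_a-B(g)\}\ge0 .$$

Let $p_v\propto e^{\beta_v+\theta\cdot v}$ be a probability vector on $V$. By (7), the coefficient of $b^N$ in $L_\theta Q_\theta$, divided by $e^{-\Psi(N)}$, equals

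$$\sigma=\sum_{a:N_a\ge1}\frac{p_a}{\sum_vp_ve^{X(a,v)}} . \tag{12}$$

Clearly $\sigma\le1$. To show that $\sigma\ge c_0$, we bound the cost $X(a,v)$ of moving one replica, using a norm adapted to $p$.

Let $w_0=\nabla\Lambda_\beta(\theta)$, so that $q_{\beta,w_0}(v,z)=p_v\gamma(z-v-\theta)$. Write $E_0$ for expectation under this law. The Cramér transform of $z$ is

$$I(w)=\sup_u\{u\cdot w-\log E_0e^{u\cdot z}\}=\varphi_\beta(w_0)-\theta\cdot(w-w_0)-\varphi_\beta(w).$$

Let $I_w(z)=I(w)+\nabla I(w)\cdot(z-w)$ be its tangent plane at $w$. Then (9) becomes

$$q_{\beta,w}(v,z)=p_v\,\gamma(z-v-\theta)\,e^{I_w(z)}. \tag{13}$$

The quantity $\log E_0e^{u\cdot z}-|u|^2/2$ lies between $u\cdot w_0$ and $\max_v u\cdot(v+\theta)$. Hence

$$\tfrac12\operatorname{dist}(w,\theta+\operatorname{conv}V)^2\le I(w)\le\tfrac12|w-w_0|^2 .$$

So the convex body $A=\{I\le1\}$ lies in $W$ and contains the unit ball about $w_0$.

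Let $\|\cdot\|$ be the norm with unit ball $A-A$, and note that $\|\cdot\|\le|\cdot|$. By convexity, $w_0+(w-w_0)/\max(1,I(w))\in A$, and therefore

$$I(w)\ge\|w-w_0\|-1 . \tag{14}$$

Put $\lambda_v=\|v+\theta-w_0\|$.

**Lemma 3.2** *We have $\sum_vp_ve^{\lambda_v/2}\le C$ and $\sum_ve^{-\lambda_v/4}\le C|A|$.*

**Proof:** If $u$ has dual norm at most one, then convex duality and (14) give

$$\log\sum_vp_ve^{u\cdot(v+\theta-w_0)}\le\log E_0e^{u\cdot(z-w_0)}=\sup_w\{u\cdot(w-w_0)-I(w)\}\le1 .$$

The dual unit ball has a $\frac12$-net of at most $5^d$ points. For each $v$, some point $u$ of the net satisfies $u\cdot(v+\theta-w_0)\ge\lambda_v/2$. Summing over the net proves the first bound.

Since $\|\cdot\|\le|\cdot|$, the second sum is at most $C\int e^{-\|z\|/4}dz\le C|A-A|$. The Rogers–Shephard inequality [16], $|A-A|\le\binom{2d}{d}|A|$, completes the proof. □

Write $\bar h(U)$ for the average of $h$ over a set $U$. The next lemma is proved in the Appendix.

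**Lemma 3.3** *For $z\in W$, $\frac14\le\tau\le1$ and any $h\in C^1(W)$,*

$$\big|\bar h\big((1-\tau)z+\tau A\big)-\bar h(A)\big|\le C\sqrt\Gamma\,\log(2+\|z-w_0\|)\Big(\int_W|\nabla h|^2\Big)^{1/2}.$$

We use it to split $g_v$ into two parts, one controlled by each half of (11).

**Lemma 3.4** *Let $\alpha_v=c_2\,m|A|\,p_ve^{\lambda_v/2}$, with $c_2$ small enough. Then $N_v+1\ge\alpha_v$ for every $v$. Moreover, for every $g$ and $v$ there is a real number $Y_v$ such that*

$$B(g)\ge\alpha_v\chi(Y_v),\qquad |g_v-\bar h(A)-Y_v|^2\le\frac{C}{m_0}(1+\lambda_v)B(g).$$

**Proof:** Draw three independent variables: $z$ uniform on the Euclidean unit ball about $v+\theta$, $\xi$ uniform on $A$, and $\tau$ with density $1/(2\tau^2)$ on $[\frac14,\frac12]$. Put $w=(1-\tau)z+\tau\xi$. Then $z,w\in W$, and the joint density $\kappa(z,w)$ is at most $C/|A|$.

The function $I_w$ is affine, and $I_w(\xi)\le I(\xi)\le1$. Hence $(1-\tau)I_w(z)\ge I(w)-\tau$, which gives $I_w(z)\ge I(w)-1$. Also

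$$\|w-w_0\|\ge\tfrac12\|z-w_0\|-\tfrac12\ge\tfrac12\lambda_v-1 .$$

By (14), $I_w(z)\ge\lambda_v/2-3$. So (13) yields

$$m\,q_{\beta,w}(v,z)\ge\alpha_v\,\kappa(z,w).$$

With (10), this proves $N_v+1\ge\alpha_v$. With (11) and Jensen's inequality, it proves $B(g)\ge\alpha_v\chi(Y_v)$ for $Y_v=E\,Y(v,z,w)$.

To compute $Y_v$, let $\eta(\tau)=h((1-\tau)z+\tau\xi)$. Then $h(w)+\nabla h(w)\cdot(z-w)=\eta-\tau\eta'$, and

$$\int_{1/4}^{1/2}\frac{\eta-\tau\eta'}{2\tau^2}\,d\tau=2\eta(\tfrac14)-\eta(\tfrac12).$$

Thus

$$g_v-Y_v=E\big[2\bar h(\tfrac34z+\tfrac14A)-\bar h(\tfrac12z+\tfrac12A)\big].$$

Now apply Lemma 3.3, together with $\int_W|\nabla h|^2\le2B(g)/m$, $m\ge m_0\Gamma$ and $\log^2(3+\lambda_v)\le C(1+\lambda_v)$. □

**Proof of Lemma 3.1:** For large $m_0$, Lemma 3.4 and the inequality $\sqrt{st}\le s/4+t$ give

$$|g_v-\bar h(A)-Y_v|\le\tfrac14B(g)+\tfrac14(1+\lambda_v).$$

Using this for $v$ and for $a$, and then the first inequality of Lemma 3.4, we get

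$$g_v-g_a-B(g)\le\Big[Y_v-\frac{\alpha_v}4\chi(Y_v)\Big]+\Big[-Y_a-\frac{\alpha_a}4\chi(Y_a)\Big]+\frac{2+\lambda_a+\lambda_v}{4}.$$

The first bracket is largest when $e^{Y_v}=1+4/\alpha_v$, and so is at most $\log(1+4/\alpha_v)$. If $\alpha_a\ge4$, the second bracket is at most $1-e^{Y_a}\le1$. For such $a$, Lemma 3.2 gives

$$\sum_vp_ve^{X(a,v)}\le e^{3/2+\lambda_a/4}\Big(\sum_vp_ve^{\lambda_v/4}+\frac{4}{c_2m|A|}\sum_ve^{-\lambda_v/4}\Big)\le Ce^{\lambda_a/4}. \tag{15}$$

By Lemma 3.2 again,

$$\sum_{a:\alpha_a<4}p_a\le\frac4{c_2m|A|}\sum_ae^{-\lambda_a/2}\le\frac C{m_0}.$$

Fix $m_0$ so large that this is also at most $\frac14$. By Markov's inequality and Lemma 3.2, there is $C_1$ such that $\{a:\lambda_a>C_1\}$ has $p$-mass at most $\frac14$.

The set of $a$ with $\alpha_a\ge4$ and $\lambda_a\le C_1$ therefore has $p$-mass at least $\frac12$. Each such $a$ has $N_a\ge3$, so it appears in (12). Now (15) gives $\sigma\ge c_0$. □

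## 4. Lower bounds

### 4.1. Arbitrary extensions

As the mass of one atom of $\nu$ varies, $Z_\nu(\theta)G_\nu(\theta)$ is a polynomial with a negative root that moves with $\theta$. We first show that such polynomials cannot all be close to one another unless many powers contribute to them. For polynomials of a given degree, this is a low-rank approximation problem for the Cauchy kernel, which was solved exactly by Moussa [17]. We need a version in which the degree is replaced by a local quantity $\delta$. Put $T=400\cdot220^3$.

**Lemma 4.1** *Let $\delta\ge0$ and $0\le\varepsilon\le1$. Let $P$ be a positive function on $[1/T,T]$ with $P(T)P(1/T)\le T^\delta P(1)^2$. Suppose that, for each $\lambda$ in a dense subset of $[\frac12,1]$, there is a polynomial $G_\lambda$ with nonnegative coefficients such that*

$$e^{-\varepsilon}P(t)\le(1+\lambda t)G_\lambda(t)\le e^{\varepsilon}P(t),\qquad t\in[1/T,T].$$

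*Then $\varepsilon\ge\frac1{32}\,220^{-3(\delta+2)}$.*

**Proof:** Normalize $P(1)=1$, and write $P(T)=T^\sigma$, so that $P(1/T)\le T^{\delta-\sigma}$. Evaluating at $T$ and $1/T$ shows that the coefficient of $t^j$ in $G_\lambda$ is at most $e\min(T^{\sigma-j},T^{j-\sigma+\delta})$.

Let $r=\lceil\delta\rceil+1$ and $j_0=\lceil\sigma-\delta-r\rceil$. Keep only the terms of $G_\lambda$ with $j_0\le j\le\sigma+r$, and multiply by $t^{-j_0}(1+\lambda t)$. The result $U_\lambda$ is a polynomial of degree at most $3r$. It has nonnegative coefficients, and $U_\lambda(-1/\lambda)=0$.

Summing the two discarded geometric tails gives, for $t\in[\frac12,1]$,

$$0\le t^{-j_0}(1+\lambda t)G_\lambda(t)-U_\lambda(t)\le 2e\,(2+4)\,T^{-r}\le33\,T^{-r}.$$

On this interval $U_\lambda(t)\le U_\lambda(1)\le e$, so $t^{-j_0}(1+\lambda t)G_\lambda(t)\le4$. Fix one admissible value $\lambda_0$. It follows that

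$$|U_\lambda-U_{\lambda_0}|\le\eta:=8\varepsilon+33\,T^{-r}\quad\text{on }[\tfrac12,1].$$

By Chebyshev's extremal inequality, a polynomial of degree at most $j$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2|t|)^j$ for $|t|\ge1$. After an affine change of variable, this gives $|U_{\lambda_0}(-1/\lambda)|\le22^{3r}\eta$. By density, the same bound holds for $U_{\lambda_0}$ on all of $[-2,-1]$. A second application gives

$$e^{-1}-33\,T^{-r}\le U_{\lambda_0}(1)\le220^{3r}\eta .$$

By the choice of $T$, this forces $8\varepsilon\cdot220^{3r}\ge\frac14$. Finally, $r\le\delta+2$. □

**Theorem 4.1** *There is a finite set $F\subset S$ such that, for every $K$ and every $K$-replica extension $H$,*

$$\sup_{\nu:\ \operatorname{supp}\nu=F}\Delta(H,\nu)\ge c\,e^{-CK/n}.$$

*The same bound holds for the valid weighted samplers of Proposition 2.1.*

**Proof:** For a finite set $F$, let $\varepsilon$ be the supremum, and assume $\varepsilon\le1$. Put $k=K+1$. The product $P_\theta=Z_\nu(\theta)G_\nu(\theta)$ is a homogeneous polynomial of degree $k$ in the masses of $\nu$, with nonnegative coefficients.

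By considering rational masses and using continuity, we find a set $\Theta_0$ of full measure such that $0<P_\theta\le e^\varepsilon P_{\theta'}$ for all $\theta,\theta'\in\Theta_0$ and all positive masses. Fix $\theta_0\in\Theta_0$, and write $P=P_{\theta_0}$. We make two choices of $F$.

*Two distant atoms.* Put mass $1$ at $(-\rho_1,0,\dots,0)$ and mass $b$ at $(\rho_1,0,\dots,0)$, and regard $P$ as a function of $b$. The numbers $u_i=\log_T\{P(T^{i+1})/P(T^i)\}$ lie in $[0,k]$. Let $J=\lfloor\ell_1/\log T\rfloor$. By telescoping, some $i$ with $|i|\le J$ satisfies

$$u_i-u_{i-1}\le\frac{k}{2J+1}\le\frac{k\log T}{\ell_1}.$$

For $b=T^it$, we have $Z_\nu(\theta)=e^{-\rho_1\theta_1}(1+\lambda t)$ with $\lambda=T^ie^{2\rho_1\theta_1}$. As $\theta$ ranges over $\Theta$, $\log\lambda$ covers $[-\ell_1,\ell_1]$. So the values of $\lambda$ on $\Theta_0$ are dense in $[\frac12,1]$. Lemma 4.1 gives

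$$\varepsilon\ge c\,e^{-Ck/\ell_1}. \tag{16}$$

*A lattice of atoms.* Choose $a\ge1$, depending only on $d$, such that $T\sum_{u\in a\mathbb Z^d\setminus\{0\}}e^{-|u|^2/2}\le1$. If $\rho_1<a$, then $n\le C\ell_1$ and (16) suffices. Otherwise take $F=a\mathbb Z^d\cap S$, so that $|F|\ge\max(3,\,a^{-d}\rho_1\cdots\rho_d)$. Give $u\in F$ the mass $b_ue^{-|u|^2/2}$. Then

$$Z_\nu(\theta)=e^{|\theta|^2/2}\sum_{u\in F}b_ue^{-|u-\theta|^2/2}.$$

Raise the $b_u$ from $1$ to $T$, one at a time. In total this multiplies $P$ by $T^k$. So some step, say the one at $v$, multiplies $P$ by at most $T^{k/|F|}$. Freeze the other masses at their values during that step, and put $t=b_v$. Since $P$ is nondecreasing in $t$, the first hypothesis of Lemma 4.1 holds with $\delta=k/|F|$.

Now $Z_\nu(\theta)$ is proportional to $1+\lambda(\theta)t$, where

$$\lambda(\theta)=\frac{e^{-|v-\theta|^2/2}}{\sum_{u\ne v}b_ue^{-|u-\theta|^2/2}} .$$

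By the choice of $a$, we have $\lambda(v)\ge1$, and $\lambda(u)\le\frac12$ for any other $u\in F$. By continuity, the values of $\lambda$ on $\Theta_0$ are dense in $[\frac12,1]$. Lemma 4.1 gives

$$\varepsilon\ge c\,e^{-Ck/(\rho_1\cdots\rho_d)}. \tag{17}$$

One of the denominators in (16) and (17) is at least $n/2$, and $k/n\le K/n+1$. This proves the bound. The last assertion follows from Proposition 2.1. □

### 4.2. Ladders of parameter values

The replicas in Section 3 interact through $\Psi$. In contrast, call $H$ a *ladder* if

$$H=a(\theta)\prod_{j=1}^Ke^{t_j(\theta)\cdot s_j}$$

for some functions $a>0$ and $t_j:\Theta\to\mathbb R^d$. Given $\theta$, the replicas are then independent samples from the model at the values $t_j(\theta)$. The discretized construction of [4] is of this kind.

**Proposition 4.1** *If a ladder satisfies $\Delta(H,\nu)\le1$ for all $\nu$, then $K+1\ge c\,\ell_1\cdots\ell_d$.*

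**Proof:** For $\zeta\in\Theta$, let $\nu_\zeta$ put mass $2^{-d}e^{-\zeta\cdot s}$ at each vertex $s$ of $S$. Adding an atom of mass $e^3$ at the origin increases $\log Z(t)$ by

$$\psi_\zeta(t)=\log\Big(1+e^3\prod_i\operatorname{sech}\big(\rho_i(t_i-\zeta_i)\big)\Big)\ge0 .$$

It therefore increases $\log(ZG)$ by $\Sigma_\zeta(\theta)=\psi_\zeta(\theta)+\sum_j\psi_\zeta(t_j(\theta))$. Both measures have bias at most $1$, so $\Sigma_\zeta$ varies by at most $2$ on a set $\Theta_0$ of full measure. By continuity in $\zeta$, we can use the same $\Theta_0$ for all $\zeta$.

Fix $\theta_0\in\Theta_0$. For $\zeta\in\Theta_0$, we have $\Sigma_\zeta(\theta_0)\ge\Sigma_\zeta(\zeta)-2\ge1$. On the other hand, $\int\psi_\zeta(t)\,d\zeta\le C/(\rho_1\cdots\rho_d)$ for every $t$. Integrating over $\zeta$ gives $2^d\rho_1\cdots\rho_d\le C(K+1)/(\rho_1\cdots\rho_d)$. □

## 5. Spatial autologistic models

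Consider the model studied in [10], with spins $x_i=\pm1$ on a set $D$ of sites, each having at most four neighbors. Its sufficient statistic is

$$s(x)=\Big(\sum_{i}x_i,\ \sum_{i\sim j}x_ix_j\Big)\in[-|D|,|D|]\times[-2|D|,2|D|],$$

where the second sum runs over neighboring pairs. The parameter space in [10] is $[-1,1]\times[0,1]$. Hence $\ell_1=\ell_2=|D|$ and $n=2|D|$.

Theorem 3.1 gives an extended target with $O(|D|\log(1/\varepsilon))$ replicas whose $\theta$-marginal is within a factor $e^{\pm\varepsilon}$ of the posterior. One function $H$ serves every such lattice with $|D|$ sites, however irregular its shape, as well as every prior and every data set. The guarantee includes the critical and low-temperature regions, where the perfect sampler used in [10] becomes very slow. Since $H$ is strictly positive, each replica can be updated by single-spin Metropolis moves.

A ladder with the same guarantee over all base measures needs at least order $|D|^2$ replicas. With separate horizontal and vertical interaction parameters, the dependence on $|D|$ becomes $|D|^{3/2}$ for our construction and at least $|D|^3$ for a ladder.

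The lower bounds are worst-case statements over base measures with the given ranges. They do not apply to an extension designed with knowledge of one particular density of states.

## 6. Conclusion

We have determined, up to constants depending on the dimension, the number of replicas needed to cancel the normalizing constant of a bounded exponential family uniformly over base measures. Within this class, the exact invariance sought in [10] cannot be reached with any finite number of replicas, and the weighted samplers of Definition 2.3 do no better. The best possible bias decays exponentially in $K/n$, with $n$ given by (3).

The lower bound concerns uniform relative error, rather than total variation for one fixed prior and data set. It does not cover methods that use perfect samples, unbounded adaptation or signed weights. The upper bound has large constants, and we have proved nothing about the mixing time of a sampler for (4). Whether an extension of the optimal order can mix rapidly whenever the underlying model does remains open.

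## Appendix. Proof of Lemma 3.3

Write $\mathcal E=(\int_W|\nabla h|^2)^{1/2}$. For $\xi\in W$ and $L>0$, let $U_L(\xi)=W\cap(\xi+[-L,L]^d)$. This is a box of volume at least $\omega(L)=\prod_i\min(L,\rho_i)$. If $U_L(\xi)\subset U_{2L}(\xi')$, the Poincaré inequality on the larger box gives

$$\big|\bar h(U_L(\xi))-\bar h(U_{2L}(\xi'))\big|^2\le\frac{CL^2}{\omega(L)}\int_{U_{2L}(\xi')}|\nabla h|^2. \tag{18}$$

For $L\le1$, we have $L^2/\omega(L)=L^{2-d}$. For $1\le L\le20\rho_1$, we have $L^2/\omega(L)\le C\Gamma$. Indeed, this ratio is at most $1$ if $d\ge2$ and $L\le\rho_2$, and it is at most $C\rho_1^2/(\rho_1\cdots\rho_d)$ otherwise.

Let $D_A\ge2$ be the diameter of $A$ in the maximum norm. Let $L_*$ be the smallest power of two that is at least the corresponding diameter of $A\cup\{z\}$. Since $|\cdot|_\infty\le D_A\|\cdot\|$,

$$D_A\le L_*\le\min\{20\rho_1,\ 2D_A(1+\|z-w_0\|)\}.$$

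Let $\xi$ be uniform on $A'=(1-\tau)z+\tau A$. Its density is bounded by $C$, because $A$ contains a unit ball. One of its coordinates has density at most $d/(\tau D_A)$, because the volume of a convex body is at least $1/d$ times its width in any direction times the area of any section perpendicular to that direction. Hence any given point lies in $U_{2L}(\xi)$ with probability at most $C\min(L^d,L/D_A,1)$.

By (18) and the Cauchy–Schwarz inequality,

$$E\big|\bar h(U_L(\xi))-\bar h(U_{2L}(\xi))\big|\le\begin{cases}CL\,\mathcal E,&L\le1,\\[2pt] C\sqrt{\Gamma\min(L/D_A,1)}\;\mathcal E,&1<L\le L_* .\end{cases}$$

Sum this over all $L=2^j<L_*$ with $j\in\mathbb Z$, noting that $\bar h(U_L(\xi))\to h(\xi)$ as $L\to0$. Then apply (18) once more, to $U_{L_*}(\xi)\subset U_{2L_*}(w_0)$. We obtain

$$\big|\bar h(A')-\bar h(U_{2L_*}(w_0))\big|\le C\sqrt\Gamma\,\{1+\log(L_*/D_A)\}\,\mathcal E .$$

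The same bound holds for $A$, by taking $\tau=1$. The triangle inequality and the upper bound on $L_*$ complete the proof. □

## References

[1] Besag J E 1974 *J. R. Stat. Soc. B* **36** 192

[2] Haran M, Kang B and Park J 2026 Algorithms for models with intractable normalizing functions, arXiv:2603.17460

[3] Møller J, Pettitt A N, Reeves R and Berthelsen K K 2006 *Biometrika* **93** 451

[4] Murray I, Ghahramani Z and MacKay D J C 2006 *Proc. 22nd Conf. on Uncertainty in Artificial Intelligence* p 359

[5] Liang F 2010 *J. Stat. Comput. Simul.* **80** 1007

[6] Alquier P, Friel N, Everitt R and Boland A 2016 *Stat. Comput.* **26** 29

[7] Atchadé Y F, Lartillot N and Robert C P 2013 *Braz. J. Probab. Stat.* **27** 416

[8] Liang F, Jin I H, Song Q and Liu J S 2016 *J. Am. Stat. Assoc.* **111** 377

[9] Lyne A-M, Girolami M, Atchadé Y, Strathmann H and Simpson D 2015 *Stat. Sci.* **30** 443

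[10] Liang F and Cheon S 2009 Monte Carlo dynamically weighted importance sampling for spatial models with intractable normalizing constants *J. Phys.: Conf. Ser.* **197** 012004

[11] Liang F 2002 *J. Am. Stat. Assoc.* **97** 807

[12] Balasubramanian V 1997 *Neural Comput.* **9** 349

[13] Torrie G M and Valleau J P 1977 *J. Comput. Phys.* **23** 187

[14] Gozlan N, Roberto C, Samson P-M and Tetali P 2017 *J. Funct. Anal.* **273** 3327

[15] Donaldson S K 2009 *Pure Appl. Math. Q.* **5** 571

[16] Rogers C A and Shephard G C 1957 *Arch. Math.* **8** 220

[17] Moussa J E 2019 Minimax separation of the Cauchy kernel, arXiv:1909.06911
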